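# Robustness Does Not Imply Efficient Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi, Ullman and Zakynthinou [ICML 2023] and Hopkins, Kamath, Majid and Narayanan [STOC 2023] showed that an estimator that tolerates corrupted samples can be made differentially private at an additive cost in sample size. The general transformation takes exponential time, and Asi *et al.* asked whether there is an efficient one.

We show that there is no efficient transformation with this guarantee unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For every $\eta>0$, we construct a problem whose $d$-bit parameter can be recovered in polynomial time from $d$ samples, a constant fraction of them corrupted. In exponential time, $O(d/\epsilon)$ samples suffice for $\epsilon$-differential privacy. In polynomial time, $d^{2-\eta}/\epsilon$ samples are necessary. The lower bound extends to approximate privacy, and it is matched, up to the factor $d^{\eta}$, by a method that makes no use of robustness. The complexity assumption is also necessary for this separation.

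## 1 Introduction

Estimators that are run on data about people often face two demands. A *robust* estimator should remain accurate when an adversary replaces some of its samples. A *differentially private* estimator [DMNS06] should have nearly the same output distribution when any one sample is replaced. Both demands limit the influence of a few records, and robust statistics have long been used to design private algorithms [DL09].

Two concurrent works [AUZ23, HKMN23] turned this connection into a general theorem. Suppose that an estimator of a bounded $D$-dimensional parameter tolerates about $D/\epsilon$ corrupted samples, up to logarithmic factors. Then there is an $\epsilon$-private estimator with the same sample size and comparable error. This theorem gives near-optimal sample bounds for several basic estimation problems.

The private estimator must determine how many records would have to change to move the robust estimate to a given value. Hopkins *et al.* make this step efficient for certain estimators based on the sum-of-squares method. In general it takes exponential time, even when the robust estimator is fast. Asi *et al.* leave open whether a general transformation can preserve computational efficiency.

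### 1.1 This Work: The Cost of Efficient Privacy

We answer this question in the negative. Our lower bound holds for all efficient private estimators, so it also covers transformations that inspect the code of the robust estimator.

**Problem setting.** An estimator receives independent records from an unknown member $\mu$ of a known family of distributions. It must recover a parameter $\theta(\mu)\in\{0,1\}^D$. It is *$(n,\tau)$-robust* if it recovers $\theta(\mu)$ exactly from $n$ or more records, a $\tau$ fraction of which are corrupted. We ask less of a private estimator: it need only get three quarters of the bits right. Throughout, $0<\epsilon\le1$, $0\le\delta\le\epsilon^2/3$, and
$$\Lambda=\min\{D,\ \ln(1/\delta)\}.$$
In particular, $\Lambda=D$ for pure privacy ($\delta=0$).

**Additive and multiplicative costs.** With unlimited computation, an $(n,\tau)$-robust estimator yields a private one with $O(n+\Lambda/(\tau\epsilon))$ samples. The sample-and-aggregate method [NRS07] is efficient and needs no robustness, but it uses $O(n\Lambda/\epsilon)$ samples.

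**A dichotomy.** If $\mathsf{NP}\subseteq\mathsf{BPP}$, then every efficient robust estimator gives an efficient private one at the additive cost. Otherwise, there are problems with efficient robust estimators for which the multiplicative cost is essentially optimal.

**Organization.** Sections 1.2–1.4 state the results and outline their proofs, and Section 1.5 discusses related work. Sections 2–5 contain the definitions and full proofs. Section 6 lists open questions.

### 1.2 Two General Transformations

The upper bounds use known techniques [NRS07, DL09, TS13]. We state them in the form that our lower bound matches.

**Theorem 1.1.** *Suppose that a problem has a polynomial-time $(n,\tau)$-robust estimator.*

1. *It has a polynomial-time $(\epsilon,\delta)$-private estimator with $O(n\Lambda/\epsilon)$ samples.*
2. *It has an $(\epsilon,\delta)$-private estimator with $O(n+\Lambda/(\tau\epsilon))$ samples. This estimator can be implemented in polynomial time if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

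### 1.3 Hardness of Private Estimation

Our main result is the following lower bound.

**Theorem 1.2.** *Assume that $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and let $\eta\in(0,1)$. There are two estimation problems, indexed by $d$, whose parameters have $D\le d$ bits. Each has a polynomial-time $(n,\tau)$-robust estimator, where:*

- ***(a) Constant corruption rate.*** *$n=d$, $\tau=1/16$, and records have $\mathrm{poly}(d)$ bits.*
- ***(b) Short records.*** *$n=\mathrm{poly}(d)$, $\tau\ge d/n$, and records have $d$ bits.*

*For either problem, every efficient $(\epsilon,\delta)$-private estimator uses*
$$m\ \ge\ d^{-\eta}\cdot n\cdot\frac{\min\{d,\ \ln(1/\delta)\}}{\epsilon}\tag{1}$$
*samples for infinitely many $d$.*

For example, let $\epsilon=1$ and $\delta=0$. Both problems can be solved privately with $O(n)$ samples, but efficient private estimators need $n\,d^{1-\eta}$. For approximate privacy, take problem (a) with $\epsilon=1/d$ and $\delta=d^{-10}$. The gap is then $O(d\log d)$ versus $d^{2-\eta}$.

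**Simplified construction.** Consider a one-bit parameter. From an instance $\varphi$ of an NP-complete problem we build a linear code, each of whose codewords carries a secret. A record reveals $\varphi$ and one random position of a fixed codeword. The parameter is the secret. The code has two properties:

- If $\varphi$ has no solution, the secret can be recovered efficiently even when many positions are wrong.
- If $\varphi$ has a solution, the secret can be changed by altering very few positions.

Our family of distributions uses only instances with no solution, so the first property gives a robust estimator. Privacy, however, must hold on all datasets, including those built from solvable instances. Each such dataset has a nearby counterpart with the opposite secret. A private estimator treats the two almost alike, and so it can do little better than guess. We can therefore decide $\varphi$ by planting a random secret and checking whether the private estimator finds it.

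This last step is the "hidden counterpart" argument that Rothblum and Yona [RY18] used to prove hardness of learning under an exact Lipschitz constraint. They hide the counterparts in a specially designed metric, using a pseudorandom generator. For privacy the metric is fixed to be Hamming distance, and the counterparts must be hidden in the data.

**Discussion.** The lower bound also applies to real-valued estimates. A vector within Euclidean distance $\sqrt D/4$ of $\theta$ rounds to a string with at most $D/4$ wrong bits. Thus (1) holds even when the permitted error is a quarter of the diameter of the parameter space. Problem (b) shows that the separation remains when dimension is measured by the length of a record. Both problems are artificial. They rule out a general theorem, and do not imply hardness for any particular natural family.

### 1.4 Codes with Hidden Light Codewords

The main technical step is the construction of the code (Theorem 4.1). For instances of size $\lambda$, a solution gives a codeword of weight at most $\lambda^5$ with a nonzero secret. When there is no solution, we recover the secret efficiently from $\lambda^\kappa$ errors, for any desired constant $\kappa$.

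**Technical overview.** We express $\varphi$ as the question of whether two sparse polynomials have a common root $\alpha$ in a large field. A codeword has one block for each exponent $e$ in a small set. The block describes a linear functional on bivariate polynomials, which for the light codeword is evaluation at $(\alpha,\alpha^e)$. Linear constraints between the blocks express repeated squaring.

Corrupting a few positions changes the moment matrix of a block by a matrix of low rank. The decoder first turns this into an error that satisfies short linear recurrences. It then examines the violated constraints. An error of this kind can escape the constraints only at a common root of the two polynomials, so when they are coprime the secret can be recovered.

### 1.5 Further Related Work

Efficient conversions from robustness to privacy are known for estimators with additional convex structure [KMV22, HKMN23]. Georgiev and Hopkins [GH22] obtain computational lower bounds for private estimation by showing that a private estimator would also be robust. That approach needs robust estimation to be hard, whereas in our problems it is easy.

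Cryptographic hardness results are known for private query release [DNRRV09, UV11] and private PAC learning [BZ16]. They do not contradict an efficient version of the transformation above. For example, $D$ counting queries can be answered efficiently, with constant average error, from $O(D/\epsilon)$ samples. There are also query lower bounds for privately evaluating a function that is given as an oracle [LRSS25, SS25]. These do not apply to algorithms that know the function or the estimation problem.

Polynomial-factor NP-hardness of the nearest codeword problem was established recently [Ope26, Son26]. We take the use of power sums and low-rank moment matrices from that line of work (see also [GRT26]), and we do not claim the gap between the two weights as new. We also need an efficient decoder for unsolvable instances, which a hardness statement does not supply, so we give a full construction. It uses the digit substitution of Parvaresh and Vardy [PV05] and the univariate encoding of quadratic systems due to Kipnis and Shamir [KS99]. Hirahara [Hir22] earlier combined secret sharing with hardness of approximation to prove NP-hardness of a learning problem.

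## 2 Robustness and Privacy Definitions

A dataset is a sequence of records. The distance between two datasets of equal length is the number of positions in which they differ. *Neighbors* are datasets at distance one.

**Definition 2.1 (Estimation problem).** An estimation problem specifies, for every sufficiently large $d$, a space of records of $\mathrm{poly}(d)$ bits, a family $\mathcal F_d$ of distributions on that space, and a map $\theta:\mathcal F_d\to\{0,1\}^D$ with $1\le D\le\mathrm{poly}(d)$.

**Definition 2.2 (Robust estimator).** A deterministic algorithm $\mathcal R$ is $(n,\tau)$-robust if the following holds for all $\mu\in\mathcal F_d$ and $m\ge n$. With probability at least $0.99$ over $S\sim\mu^m$, we have $\mathcal R(S')=\theta(\mu)$ for every $S'$ within distance $\tau m$ of $S$.

**Definition 2.3 (Private estimator).** A randomized algorithm $\mathcal A$ is an $(\epsilon,\delta)$-private estimator with $m$ samples if it satisfies two conditions.

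1. **Privacy:** $\Pr[\mathcal A(S)\in O]\le \exp(\epsilon)\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ of length $m$ and all sets $O$.
2. **Accuracy:** for all $\mu\in\mathcal F_d$, with probability at least $2/3$ over $S\sim\mu^m$ and the coins of $\mathcal A$, the output differs from $\theta(\mu)$ in at most $D/4$ bits.

Polynomial time means time polynomial in $d$ and $m$. A private estimator is *efficient* if it runs in polynomial time, and $m=m(d)$ is polynomially bounded and computable in time $\mathrm{poly}(d)$.

Iterating the privacy condition gives *group privacy*. If $S$ and $S'$ are within distance $t$, then
$$\Pr[\mathcal A(S)\in O]\le \exp(\epsilon t)\Pr[\mathcal A(S')\in O]+\frac{\delta}{\epsilon}\big(\exp(\epsilon t)-1\big).\tag{2}$$

## 3 Private Estimation from Stability

Both parts of Theorem 1.1 follow from one lemma.

**Lemma 3.1.** *Let $f$ map datasets of length $m$ to $\{0,1\}^D$, and let $s$ map them to $\{0,\dots,m\}$. Suppose that for all neighbors $S,S'$ we have $|s(S)-s(S')|\le1$, and that $s(S)=s(S')=0$ whenever $f(S)\ne f(S')$. Then some $(\epsilon,\delta)$-private algorithm outputs $f(S)$ with probability at least $0.98$ whenever $s(S)\ge21\Lambda/\epsilon$. It runs in polynomial time if $f$ and $s$ are computable in bounded-error polynomial time.*

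*Proof of Lemma 3.1.* Output $f(S)$ with probability
$$\pi=\frac{(1+\epsilon/2)^{s(S)}}{(1+\epsilon/2)^{s(S)}+b}.$$
If $\Lambda=D$, take $b=2^D-1$, and with the remaining probability output a uniformly random string other than $f(S)$. If $\Lambda<D$, take $b=2/\delta$, and with the remaining probability output a fixed string.

For neighbors with the same value of $f$, both $\pi$ and $1-\pi$ change by a factor of at most $1+\epsilon/2$. For neighbors with different values, $s=0$. The two output distributions are then identical in the first case, and within statistical distance $\delta/2$ in the second. So the algorithm is $(\epsilon/2,\delta/2)$-private. Since $\ln(1+\epsilon/2)\ge\epsilon/3$ and $\ln(99b)\le7\Lambda$, we have $\pi\ge0.99$ when $s(S)\ge21\Lambda/\epsilon$.

By amplification, we can sample the output in polynomial time up to an exponentially small statistical error. In the first case every output has probability at least $2^{-m-D}$, so an error of $\epsilon2^{-m-D}/100$ preserves $\epsilon$-privacy. In the second case an error of $\delta/100$ suffices. ∎

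*Proof of Theorem 1.1.* For the first part, let $k$ be the least even integer with $k\ge60\Lambda/\epsilon$. Run $\mathcal R$ on $k$ disjoint batches of $n$ records. Let $f$ be the most frequent answer, let $k'$ be its frequency, and set $s=\max\{0,k'-k/2-1\}$. A record affects only one answer, so Lemma 3.1 applies. By Markov's inequality, with probability at least $0.9$ at least $0.9k$ answers are correct. In that case $f=\theta(\mu)$ and $s\ge21\Lambda/\epsilon$.

For the second part, take $m=\max\{n,\lceil22\Lambda/(\tau\epsilon)\rceil\}$ and $f=\mathcal R$. Let $s(S)$ be the largest integer $j\le m$ such that $\mathcal R$ is constant within distance $j$ of $S$. Lemma 3.1 applies again. With probability at least $0.99$ we have $f=\theta(\mu)$ and $s\ge\lfloor\tau m\rfloor\ge21\Lambda/\epsilon$. Finally, "$s(S)<j$" is an NP statement. If $\mathsf{NP}\subseteq\mathsf{BPP}$, then $s$ is computable in bounded-error polynomial time. ∎

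## 4 Codes with Hidden Light Codewords

A *system of size $\lambda$* consists of $\lambda$ equations $p_1=\dots=p_\lambda=0$, of degree at most two, in $\lambda$ variables over $\mathbb F_2$. Deciding whether such a system is solvable is NP-complete. The *weight* of a word is its number of nonzero positions.

**Theorem 4.1.** *Fix an integer $\kappa\ge3$ and let $\lambda$ be sufficiently large. Given a system $\varphi$ of size $\lambda$ and an integer $w\in[\lambda^3,\lambda^\kappa]$, one can construct in deterministic polynomial time a finite field $K$, a linear code $\mathcal C\subseteq K^N$, and a linear map $\sigma:\mathcal C\to K$ with the following properties.*

1. *$K$ and $N$ depend only on $\lambda$ and $\kappa$. They satisfy $\log_2|K|\le\lambda^2$ and $w\le N\le\mathrm{poly}(\lambda)$.*
2. *If $\varphi$ is solvable, then some $c^*\in\mathcal C$ of weight at most $\lambda^5$ has $\sigma(c^*)=1$.*
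3. *A deterministic polynomial-time algorithm, given an unsolvable $\varphi$, the integer $w$, and a word within distance $w$ of some $c\in\mathcal C$, outputs $\sigma(c)$.*

The rest of this section proves the theorem. Section 4.1 constructs the code and establishes Properties 1 and 2. Sections 4.2 and 4.3 give the decoder. For $P\in K[Y,Z]$, we write $\deg P$ for the larger of its two individual degrees.

### 4.1 The Construction

**Parameters.** Set
$$h=4\kappa+1,\qquad J=\lambda^h,\qquad \rho=6w^2,\qquad T=4\rho^2.$$
For large $\lambda$ we have $2T\le J/4$. Let $q$ be the least power of two with $q\ge4h\lambda^2$. Let $K=\mathbb F_q(\xi)$ be an extension of degree $\lambda$. Such a field can be constructed in deterministic polynomial time [Sho90]. Write $|K|=2^r$, so that $r=\lambda\log_2q\le\lambda^2$.

Let $E$ be the set of integers in $[0,2^r]$ with at most two ones in their binary expansion. It is closed under $e\mapsto\lfloor e/2\rfloor$. Since $|E|=O(\lambda^2\log^2\lambda)$, for large $\lambda$ we have $|E|\le w$ and $|E|q\le\lambda^5$.

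**Two sparse polynomials.** Let $\beta_1,\dots,\beta_r$ be a basis of $K$ over $\mathbb F_2$, and let $\mathrm{Tr}(Y)=\sum_{i=0}^{r-1}Y^{2^i}$. Define
$$F_1(Y)=\sum_{j=1}^{\lambda}\beta_j\,p_j\big(\mathrm{Tr}(\beta_1Y),\dots,\mathrm{Tr}(\beta_\lambda Y)\big),\qquad F_2(Y)=Y^{2^r}-Y.$$
Both have the form $F_i=\sum_{e\in E}f_{i,e}Y^e$.

The map $\alpha\mapsto(\mathrm{Tr}(\beta_j\alpha))_{j\le\lambda}$ sends $K$ onto $\mathbb F_2^\lambda$, and the $\beta_j$ are linearly independent. Hence $F_1$ has a root in $K$ if and only if $\varphi$ is solvable. Since $F_2=\prod_{\alpha\in K}(Y-\alpha)$, the two polynomials are coprime when $\varphi$ is unsolvable.

**Blocks.** For $0\le i,j<J$, write $i=\sum_{l<h}i_l\lambda^l$ and $j=\sum_{l<h}j_l\lambda^l$ in base $\lambda$. Define
$$\widehat{Y^iZ^j}=\prod_{l=0}^{h-1}y_l^{i_l}z_l^{j_l},$$
a monomial in $2h$ variables. Extend $P\mapsto\widehat P$ linearly to all $P$ with $\deg P<J$.

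A *block* is a vector $v$ over $K$ whose positions are indexed by $\mathbb F_q^{2h}$. It defines a bilinear form
$$B_v(P,Q)=\sum_{a\in\mathbb F_q^{2h}}v_a\,\widehat P(a)\,\widehat Q(a).$$
This form depends linearly on $v$, and its rank is at most the weight of $v$.

**Claim 4.2.** *For all $\alpha,\alpha'\in K$ there is a block $v$ of weight at most $q$ such that $B_v(P,Q)=P(\alpha,\alpha')\,Q(\alpha,\alpha')$ whenever $\deg P,\deg Q<J$.*

*Proof of Claim 4.2.* Every element of $K$ is a polynomial in $\xi$, of degree less than $\lambda$, with coefficients in $\mathbb F_q$. So there is a tuple $\gamma$ of $2h$ such polynomials with
$$\gamma(\xi)=\big((\alpha^{\lambda^l})_{l<h},\ (\alpha'^{\,\lambda^l})_{l<h}\big).$$
By construction, $\widehat P(\gamma(\xi))=P(\alpha,\alpha')$. The univariate polynomial $(\widehat P\widehat Q)\circ\gamma$ has degree less than $4h\lambda^2\le q$. Lagrange interpolation therefore gives coefficients $u_t\in K$, independent of $P$ and $Q$, such that
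$$(\widehat P\widehat Q)(\gamma(\xi))=\sum_{t\in\mathbb F_q}u_t\,(\widehat P\widehat Q)(\gamma(t)).$$
Take $v_a=\sum_{t:\gamma(t)=a}u_t$. ∎

**The code.** A word $c=(c_e)_{e\in E}$ has one block for each exponent, so $N=|E|q^{2h}$. Write $L_e(P)=B_{c_e}(P,1)$. The code $\mathcal C$ consists of the words that satisfy the following linear constraints.

- **(C1)** $B_{c_e}(P,Q)=L_e(PQ)$ for all $e\in E$ and $\deg P,\deg Q<J/2$.
- **(C2)** $L_0(P)=L_0(P(Y,1))$ for $\deg P\le T$.
- **(C3)** $L_e(P)=L_{\lfloor e/2\rfloor}\big(P(Y,\,Y^{e\bmod2}Z^2)\big)$ for all $e\in E\setminus\{0\}$ and $\deg P\le T$.
- **(C4)** $\sum_{e\in E}f_{i,e}\,L_e\big(Z\cdot P(Y,1)\big)=0$ for $i=1,2$ and $\deg P\le T$.

It suffices to impose these on monomials, so there are polynomially many constraints. Define $\sigma(c)=L_0(1)$. Property 1 holds by the choice of parameters.

For Property 2, let $\alpha\in K$ be a common root of $F_1$ and $F_2$. Let $c^*_e$ be the block that Claim 4.2 gives for the point $(\alpha,\alpha^e)$, where $\alpha^0=1$. Then $L_e(P)=P(\alpha,\alpha^e)$, and (C1)–(C3) follow. The sum in (C4) equals $F_i(\alpha)P(\alpha,1)=0$. Finally, $\sigma(c^*)=1$, and the weight of $c^*$ is at most $|E|q\le\lambda^5$.

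### 4.2 Decoding a Single Block

A block cannot be decoded exactly, since Claim 4.2 gives blocks of small weight that satisfy (C1). We decode it up to an error of the following kind.

**Definition 4.3 (Order).** A linear functional $\Delta:K[Y,Z]\to K$ has *order at most $k$* if it vanishes on an ideal $(A(Y),C(Z))$, where $A$ and $C$ are nonzero and have degree at most $k$. We call $A$ and $C$ its *annihilators*.

**Lemma 4.4.** *Let $\Delta$ have order at most $k$, where $k\ge1$, and let $R\in K[Y,Z]$.*

1. *If $\Delta'$ has order at most $k'$, then every linear combination of $\Delta$ and $\Delta'$ has order at most $k+k'$.*
2. *The functional $P\mapsto\Delta(RP)$ has order at most $k$. The functional $P\mapsto\Delta(P(Y,R))$ has order at most $k^2$.*
3. *Given $k$ and the values of $\Delta$ in degree at most $2k$, one can find annihilators for $\Delta$ in polynomial time. One can then evaluate $\Delta(Y^iZ^j)$ in polynomial time, for $i$ and $j$ given in binary.*

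*Proof of Lemma 4.4.* For the first item, multiply the annihilators.

In the second item, the first functional has the same annihilators as $\Delta$. For the other, note that $K[Y,Z]/(A,C)$ has dimension at most $k^2$. So $C'(R)\in(A,C)$ for some nonzero univariate $C'$ of degree at most $k^2$. Then $A(Y)$ and $C'(Z)$ are annihilators.

For the third item, solve a linear system to find a nonzero $A'(Y)$ of degree at most $k$ such that $\Delta(A'P)=0$ whenever $\deg P<k$. A solution exists, because $A$ is one. Every polynomial is congruent modulo $(A,C)$ to one of degree less than $k$, so $\Delta(A'P)=0$ for all $P$. Find an annihilator in $Z$ in the same way. To evaluate $\Delta(Y^iZ^j)$, reduce the monomial modulo these annihilators by repeated squaring. ∎

**Lemma 4.5.** *Let $v$ be a block that satisfies (C1), and let $L(P)=B_v(P,1)$. Given a block $\tilde v$ within distance $w$ of $v$, one can compute in polynomial time a linear functional $\tilde L$ on polynomials of degree at most $J/4$. On these polynomials, $\tilde L-L$ agrees with a functional of order at most $\rho$.*

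*Proof of Lemma 4.5.* Put $B=B_{\tilde v}$ and $X=B_{\tilde v-v}$. The decoder knows $B$, the form $X$ has rank at most $w$, and
$$B(P,Q)=L(PQ)+X(P,Q)\qquad\text{for }\deg P,\deg Q<J/2.\tag{3}$$

The decoder first finds a nonzero $g\in K[Y]$ of degree at most $4w^2$ such that
$$B(ug,Q)=B(g,uQ)\qquad\text{for all }u\in\{Y^i,Z^i:1\le i\le w\}\text{ and }\deg Q\le J/4.\tag{4}$$
To see that $g$ exists, note that by (3) this condition is equivalent to $X(ug,Q)=X(g,uQ)$. For a fixed $u$, the difference of the two sides is a bilinear form in $(g,Q)$ of rank at most $2w$. There are $2w$ choices of $u$. So (4) imposes at most $4w^2$ independent linear conditions on $4w^2+1$ coefficients. In the same way, the decoder finds a nonzero $g'\in K[Z]$ of degree at most $4w^2$ that satisfies (4).

Dividing by $g$ and then by $g'$, we can write every $P$ uniquely as
$$P=gP_1+g'P_2+P_3,$$
where $P_2$ and $P_3$ have $Y$-degree less than $\deg g$, and $P_3$ has $Z$-degree less than $\deg g'$. Each $P_i$ has degree at most $\deg P$. For $\deg P\le J/4$, the decoder sets
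$$\tilde L(P)=B(g,P_1)+B(g',P_2).$$
By (3),
$$(\tilde L-L)(P)=X(g,P_1)+X(g',P_2)-L(P_3).\tag{5}$$

We now find annihilators. The $w+1$ functionals $X(Y^ig,\cdot)$, for $0\le i\le w$, are linearly dependent. Together with (4), this gives a nonzero $A(Y)$ of degree at most $w$ with
$$X(g,AQ)=X(Ag,Q)=0\qquad\text{for }\deg Q\le J/4.$$
The same argument gives nonzero $C(Z)$ and $C'(Z)$ of degree at most $w$ with $X(g,CQ)=X(g',C'Q)=0$ for $\deg Q\le J/4$.

Let $\deg P\le J/4$. Expression (5) vanishes in each of the following cases.

- If $P=gAQ$, then $P_1=AQ$ and $P_2=P_3=0$.
- If $P=g'CC'Q$, write $Q=gQ_1+Q_2$, where $Q_2$ has $Y$-degree less than $\deg g$. Then $P_1=g'CC'Q_1$ is a multiple of $C$, $P_2=CC'Q_2$ is a multiple of $C'$, and $P_3=0$.

Define $\Delta(P)$ by applying $\tilde L-L$ to the remainder of $P$ modulo the ideal $(gA,\ g'CC')$. This functional has order at most $4w^2+2w\le\rho$. If $\deg P\le J/4$, then computing the remainder subtracts only multiples of the two generators that have degree at most $J/4$. Hence $\Delta(P)=(\tilde L-L)(P)$. ∎

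### 4.3 Recovering the Secret

*Proof of Property 3.* Let $\varphi$ be unsolvable, and suppose that the received word is within distance $w$ of $c\in\mathcal C$. Apply Lemma 4.5 to each block. This gives known functionals $\tilde L_e$, and unknown functionals $\Delta_e$ of order at most $\rho$, with $\tilde L_e=L_e+\Delta_e$ in degree at most $J/4$. Since
$$\sigma(c)=\tilde L_0(1)-\Delta_0(1),$$
it suffices to compute $\Delta_0(1)$.

**The violations are known.** Define functionals on $K[Y,Z]$ that measure how the $\Delta_e$ violate (C2)–(C4):
$$\begin{aligned}
V_0(P)&=\Delta_0(P)-\Delta_0(P(Y,1)),\\
V_e(P)&=\Delta_e(P)-\Delta_{\lfloor e/2\rfloor}\big(P(Y,Y^{e\bmod2}Z^2)\big)&&(e\ne0),\\
U_i(P)&=\textstyle\sum_{e\in E}f_{i,e}\,\Delta_e\big(Z\cdot P(Y,1)\big)&&(i=1,2).
\end{aligned}$$
By Lemma 4.4, each $V_e$ has order at most $\rho+\rho^2\le T/2$. Each $U_i$ is annihilated by $Z-1$ and by the product of the $Y$-annihilators of the $\Delta_e$. Its order is therefore at most $|E|\rho\le T/2$.

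If $\deg P\le T$, then every argument on the right has degree at most $2T\le J/4$. The functionals $L_e$ satisfy (C2)–(C4), so replacing each $\Delta_e$ by $\tilde L_e$ does not change these values. The decoder thus knows every $V_e$ and $U_i$ in degree at most $T$. By Lemma 4.4, it can find their annihilators and evaluate them on monomials with exponents given in binary. Let $A(Y)$ be the product of all their $Y$-annihilators. This is a nonzero polynomial of degree $\mathrm{poly}(\lambda)$.

**A telescoping identity.** Fix $P\in K[Y]$ and $e\in E$. Let $\nu(e)$ be the least $j\ge0$ with $\lfloor e/2^j\rfloor=0$, and put
$$e_j=\lfloor e/2^j\rfloor,\qquad P_{e,j}=Y^{e\bmod2^j}Z^{2^j}P.$$
For $j<\nu(e)$, substituting $Y^{e_j\bmod2}Z^2$ for $Z$ turns $P_{e,j}$ into $P_{e,j+1}$. Hence
$$\Delta_{e_j}(P_{e,j})=V_{e_j}(P_{e,j})+\Delta_{e_{j+1}}(P_{e,j+1}).$$
For $j=\nu(e)$, we have $\Delta_0(P_{e,j})=V_0(P_{e,j})+\Delta_0(Y^eP)$. Adding these equations gives
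$$\Delta_e(ZP)=\Delta_0(Y^eP)+\sum_{j=0}^{\nu(e)}V_{e_j}(P_{e,j}).$$
Multiplying by $f_{i,e}$ and summing over $e$, we obtain
$$\Delta_0(F_iP)=U_i(P)-\sum_{e\in E}f_{i,e}\sum_{j=0}^{\nu(e)}V_{e_j}(P_{e,j})\qquad\text{for all }P\in K[Y].\tag{6}$$

**Using coprimality.** The right side of (6) vanishes whenever $A$ divides $P$. So $\Delta_0$ vanishes on all multiples of $AF_1$ and of $AF_2$ in $K[Y]$. Since $F_1$ and $F_2$ are coprime, it vanishes on all multiples of $A$ in $K[Y]$.

The decoder reduces $F_1$ and $F_2$ modulo $A$ by repeated squaring. With the extended Euclidean algorithm, it finds $R_1,R_2\in K[Y]$ of degree at most $\deg A$ such that $F_1R_1+F_2R_2\equiv1\pmod A$. Then
$$\Delta_0(1)=\Delta_0(F_1R_1)+\Delta_0(F_2R_2),$$
and it evaluates both terms in polynomial time using (6). This completes the proof of Theorem 4.1. ∎

## 5 Intractability of Private Estimation

We now prove Theorem 1.2. We define the two problems, give their robust estimator, and then use an efficient private estimator to decide solvability of quadratic systems.

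### 5.1 The Estimation Problems

Let $a=\lceil10/\eta\rceil$, $\kappa=a+1$ and $\lambda=\lfloor d^{1/a}\rfloor$, so that $\lambda\le d^{\eta/10}$. Let $K$ and $N=\mathrm{poly}(d)$ be as in Theorem 4.1. The remaining parameters are as follows.

| | Problem (a) | Problem (b) |
|---|---|---|
| Parameter length $D$ | $d$ | $\lfloor d/(2\lambda^2)\rfloor$ |
| Decoding radius $w$ | $\lfloor d/(32\ln d)\rfloor$ | $d$ |
| Number of shares $M$ | $w$ | $N$ |
| Replication $\ell$ | $\lceil8\ln(4N)\rceil$ | $1$ |
| Sample size $n$ | $d$ | $\lceil32N\ln N\rceil$ |
| Corruption rate $\tau$ | $1/16$ | $w/(4N)$ |

For large $d$, both problems satisfy $\lambda^3\le w\le\lambda^\kappa$, $\tau\le1/4$, and $32M\ln M\le n=O(M\log d)$. In (b) we also have $\tau n\ge d$.

A *layout* $\Gamma$ assigns a tuple $\Gamma_j\in[M]^\ell$ to each position $j\in[N]$. It is *good* if, for every $I\subseteq[M]$ with $|I|\le4\tau M$, at most $w$ positions $j$ have half or more of the entries of $\Gamma_j$ in $I$. In (b) we always take $\Gamma_j=j$, which is good because $4\tau M=w$. In (a) we use the standard fact that random tuples form a sampler.

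**Claim 5.1.** *In (a), a uniformly random layout is good with probability at least $1-2^{-M}$.*

*Proof of Claim 5.1.* Fix $I$ with $|I|\le M/4$. By Hoeffding's inequality, a given tuple has half or more of its entries in $I$ with probability at most $\exp(-\ell/8)\le1/(4N)$. The tuples are independent, so this happens for at least $w$ of them with probability at most $N^w(4N)^{-w}=4^{-M}$. There are at most $2^M$ choices of $I$. ∎

**The distributions.** Fix a system $\varphi$ of size $\lambda$, a layout $\Gamma$, and codewords $c^1,\dots,c^D$ of the code for $(\varphi,w)$.

- *Column $j$* is the tuple $(c^1_j,\dots,c^D_j)$.
- *Share $i$* lists the columns $j$ for which $i$ appears in $\Gamma_j$.
- The *header* is $(\varphi,\Gamma)$ in (a), and $\varphi$ in (b).

A record consists of the header, a uniformly random index $i\in[M]$, and share $i$, padded to a fixed length. Call this distribution $\mu_{\varphi,\Gamma,c}$. In (a), a record has $\mathrm{poly}(d)$ bits. In (b), it needs at most $D\lambda^2+O(\lambda^3+\log d)\le d$ bits, and we pad it to $d$.

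The family $\mathcal F_d$ consists of those $\mu_{\varphi,\Gamma,c}$ for which $\varphi$ is unsolvable, $\Gamma$ is good, and every $\sigma(c^k)$ lies in $\{0,1\}$. The parameter is
$$\theta(\mu_{\varphi,\Gamma,c})=\big(\sigma(c^1),\dots,\sigma(c^D)\big).$$
It is well defined, since the support of the distribution determines the header and all the columns.

### 5.2 The Robust Estimator

**Proposition 5.2.** *Each problem has a polynomial-time $(n,\tau)$-robust estimator.*

*Proof of Proposition 5.2.* The estimator takes the most frequent header. For each index $i$, it takes the most frequent share among the records with that index. It determines column $j$ by a majority vote over the $\ell$ entries of $\Gamma_j$. Finally, it applies the decoder of Theorem 4.1 to each of the $D$ resulting words. A step that has no valid answer returns a default value.

Let $m\ge n$. By a Chernoff bound, every index appears at least $m/(2M)$ times in the uncorrupted sample, except with probability
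$$M\exp(-m/(8M))\le M^{-3}\le0.01.$$
Assume that this holds, and consider any replacement of at most $\tau m$ records.

The header is recovered because $\tau<1/2$. Count each replacement as one deletion and one insertion. Share $i$ can be wrong only if at least $m/(2M)$ of these operations involve index $i$. There are at most $2\tau m$ operations, so at most $4\tau M$ shares are wrong. Since $\Gamma$ is good, at most $w$ columns are wrong. Each of the $D$ words is therefore within distance $w$ of its codeword, and the decoder recovers every bit of $\theta$. ∎

### 5.3 The Lower Bound

*Proof of Theorem 1.2.* By Proposition 5.2, it remains to prove (1). Suppose that an efficient private estimator $\mathcal A$ violates (1) for all sufficiently large $d$. We give a BPP algorithm for solvability.

Given a system $\varphi$, pad it so that its size $\lambda$ is sufficiently large, and set $d=\lambda^a$. Construct $\mathcal C$ and $\sigma$. If $\sigma$ is identically zero on $\mathcal C$, then $\varphi$ is unsolvable by Property 2 of Theorem 4.1. Otherwise, run the following experiment.

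1. Choose $\theta\in\{0,1\}^D$ uniformly at random.
2. For each $k$, independently choose $c^k$ uniformly from $\{c\in\mathcal C:\sigma(c)=\theta_k\}$. In (a), also choose a uniformly random layout $\Gamma$.
3. Draw $S\sim\mu_{\varphi,\Gamma,c}^m$. Declare *success* if $\mathcal A(S)$ differs from $\theta$ in at most $D/4$ bits.

Step 2 is linear algebra, so the experiment can be run in polynomial time, up to a negligible error in sampling the indices.

**Unsolvable systems.** Whenever $\Gamma$ is good, the distribution belongs to $\mathcal F_d$ and has parameter $\theta$. By Claim 5.1 and the accuracy of $\mathcal A$, the success probability is at least $\frac23(1-2^{-M})\ge0.65$.

**Solvable systems.** Fix a codeword $c^*$ as in Property 2. For the analysis, we may generate the codewords as
$$c^k=z^k+\theta_kc^*,$$
where the $z^k$ are independent, uniform in $\ker\sigma$, and independent of $\theta$.

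Let $I$ be the set of indices that appear in some $\Gamma_j$ with $c^*_j\ne0$. Then $|I|\le\ell\lambda^5$, and the shares outside $I$ are determined by $\Gamma$ and the $z^k$. Obtain $S^\circ$ from $S$ by replacing each record whose index is in $I$ with the all-zero record. The dataset $S^\circ$ is independent of $\theta$.

The expected distance between $S$ and $S^\circ$ is at most $m\ell\lambda^5/M$. By Markov's inequality, with probability at least $0.95$ this distance is at most
$$t=20m\ell\lambda^5/M.$$
Recall that $n/M=O(\log d)$, $\ell=O(\log d)$ and $d\le3\lambda^2D$. Since (1) fails and $\lambda\le d^{\eta/10}$, for large $d$ we have
$$\epsilon t\le O\big(d^{-\eta}\lambda^7\log^2d\big)\cdot\Lambda\le\Lambda/200.\tag{7}$$

Let $p$ be the probability that a uniformly random $D$-bit string is within distance $D/4$ of a fixed string. Then $p\le1/2$ by symmetry, and $p\le\exp(-D/8)$ by Hoeffding's inequality. By independence, $\mathcal A(S^\circ)$ is within distance $D/4$ of $\theta$ with probability at most $p$. Now condition on $(\theta,S,S^\circ)$, apply (2) when the two datasets are within distance $t$, and average. This gives
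$$\Pr[\text{success}]\le0.05+\exp(\epsilon t)\,p+\frac\delta\epsilon\big(\exp(\epsilon t)-1\big).$$

By (7), $\exp(\epsilon t)\le\exp(D/200)\le p^{-0.04}$. The second term is therefore at most $p^{0.96}\le2^{-0.96}<0.52$.

The third term is zero if $\delta=0$. Otherwise, $\delta\le\epsilon^2$ implies $\Lambda\le2\ln(1+\epsilon/\delta)$. By (7) and Bernoulli's inequality, the third term is then at most
$$\frac\delta\epsilon\Big(\big(1+\tfrac\epsilon\delta\big)^{0.01}-1\Big)\le0.01.$$
The success probability is thus at most $0.58$.

A constant number of repetitions distinguishes a success probability of at least $0.65$ from one of at most $0.58$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, contrary to our assumption. ∎

## 6 Conclusions and Future Directions

For problems with an efficient estimator that is robust in the sense of Definition 2.2, the additive cost of privacy is always achievable in polynomial time if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$. Three questions remain.

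**Short records and a constant corruption rate.** Problem (a) has long records, and problem (b) has a small corruption rate. Is there a single problem with $d$-bit records, a constant corruption rate, and a gap of $d$ versus $d^{2-\eta}$?

**Sufficient structure.** The efficient transformations of [KMV22, HKMN23] use convex relaxations that behave well on every dataset. Theorem 1.2 shows that some assumption beyond efficient robustness is needed. What is the weakest assumption that suffices?

**Approximate privacy at constant $\epsilon$.** When $\epsilon$ is constant and $\delta$ is inverse-polynomial, the two bounds of Theorem 1.1 differ by at most a logarithmic factor. Deciding whether that factor is necessary would require removing the $d^{\eta}$ loss from (1).
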